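# Fast approachability in every finite game: imprecise actions, two choices, and weak signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell's theorem lets a player steer the average payoff of a repeated vector-valued game to a target set at rate $O(1/\sqrt T)$, and in general no faster. Gupta and Ramdas (2022) found that in one such game, binary calibration, the rate becomes $O(1/T)$ if the forecaster may choose between two adjacent forecasts after the outcome. We prove that a speedup of this kind holds in every finite game, for every approachable closed set, convex or not. A deterministic player who may revise its mixed action by $\epsilon$ achieves the rate $O(1/(\epsilon T))$. A player who samples two pure actions and keeps one achieves $O(\log T/T)$. The constants are linear in the size of the game, both rates are optimal, and no fixed number of pure choices removes the logarithm. The same bounds hold for every Lipschitz function of the average payoff. Hindsight is not essential: an arbitrarily weak identifiable signal about the next outcome also gives $O(\log T/T)$.

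## 1 Introduction

Calibration, swap regret and scheduling under long-run constraints all ask that the average of a sequence of vectors end up near a given set. Blackwell (1956) gave a general theory of such problems, with an error of order $1/\sqrt T$ after $T$ rounds. For calibration and external regret, a little freedom to adjust one's action after the outcome is known to remove almost all of this error. We show that the same is true of all approachability problems with finitely many actions and outcomes.

### 1.1 Approachability games and their errors

A player has actions $a\in[n]$ and nature has outcomes $y\in[K]$. The payoff $r(a,y)\in\mathbb R^d$ satisfies $\|r(a,y)\|\le1$ in an arbitrary fixed norm, which is also used for distances. We extend $r$ bilinearly to the probability simplices $\Delta_n$ and $\Delta_K$. Past play is public in each of the following games.

> **Game-I (classical).** At time $t=1,2,\dots$
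> - The player announces $x_t\in\Delta_n$. Nature then picks $y_t$.
> - An action $a_t\sim x_t$ is drawn. The payoff is $r_t=r(a_t,y_t)$.

> **Game-II (imprecise actions).** Fix $\epsilon\in(0,1]$. At time $t=1,2,\dots$
> - The player announces $x_t\in\Delta_n$. Nature then reveals $y_t$.
> - The player picks $x_t'\in\Delta_n$ with $\|x_t'-x_t\|_1\le\epsilon$. The payoff is $r_t=r(x_t',y_t)$.

> **Game-III (two choices).** Fix $\theta\in(0,1]$. At time $t=1,2,\dots$
> - The player announces $x_t\in\Delta_n$. Nature then reveals $y_t$.
> - Two actions are drawn independently from $x_t$. With probability $\theta$ the player decides which one is $a_t$. Otherwise $a_t$ is the first. The payoff is $r_t=r(a_t,y_t)$.

Let $\bar r_T=\frac1T\sum_{t\le T}r_t$. We consider two kinds of *goals*, both measured against what is possible in Game-I in the long run.

**Sets.** A closed set $C$ is *approachable* if some strategy in Game-I ensures $\mathbb E\,\mathrm{dist}(\bar r_T,C)\to0$, uniformly over nature's strategies. For an approachable set, the error is
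$$\mathrm{Err}_T:=\mathrm{dist}(\bar r_T,C).$$

**Objectives.** For a 1-Lipschitz $g:\mathbb R^d\to\mathbb R$, let $V(g):=\liminf_{N}\inf_{\text{player}}\sup_{\text{nature}}\mathbb E\,g(\bar r_N)$ in Game-I. The error is
$$\mathrm{Err}_T:=\max\big(g(\bar r_T)-V(g),\,0\big).$$
This includes the weak approachability of Vieille (1992). For objectives the player is told the horizon $T$. For sets it is not, except in Appendix B.

### 1.2 Related work and our contributions

Perchet and Mannor (2013) studied when a convex set can be approached at rate $1/T$ in Game-I. Their conditions for the fast rate require, roughly, that pure actions suffice. Sandomirskiy (2015) gave a related condition for games with incomplete information.

Gupta and Ramdas (2022) showed that binary calibration on a fixed grid is slow in Game-I, but has rate $O(1/T)$ with interval forecasts. Arunachaleswaran et al. (2024) used the same mechanism to bound the distance to calibration. These arguments look for a sign change along an ordered grid. Gupta and Ramdas asked about lower bounds, about more than two choices, and about analogs in higher dimensions and in other online problems.

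For external regret, Bhaskara et al. (2023) obtained horizon-independent bounds by probing two actions. Russo et al. (2024) and Di Gregorio et al. (2026) treated limited budgets of probes. These results allow a continuum of losses and have better constants than ours, so we do not subsume them. They rest on the fact that the better of two actions gains enough in a scalar loss to pay for the variance.

That reasoning is unavailable for a general target. If $C$ is a point, there is no surplus to accumulate. Moreover, nature may pick an outcome for which every available payoff is orthogonal to the current error, so that no choice helps in that round.

Our results, valid for every goal, are as follows.

| Player's freedom | Error | Result |
|---|---|---|
| Imprecise action, no randomization | $100\,nK/(\epsilon T)$ | Theorem 1 |
| Two random pure actions | $3nK\log_2(T+2)/(\theta T)$ | Theorem 2 |
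| Two nearby mixed actions, no randomization | $12\,nK^2\log_2(T+2)/(\epsilon T)$ | Corollary 1 |
| A weak signal, no hindsight | $O(\log T/T)$ | Corollary 2 |
| Two random pure actions with different laws | $O(K^2d^2\log T/T)$, for any $n$ | Theorem 5 |

Theorem 3 adds that in any finite protocol where nature sees the offered actions, an approachable set is automatically approachable at rate $O(1/T)$. Theorem 4 shows that the rates $1/(\epsilon T)$ and $\log T/T$ in Theorems 1 and 2 are optimal, and that the dependence on $K$ cannot be dropped.

Several ingredients are borrowed. Our guides are the stable bridges of Krasovskii and Subbotin (1988); for the link between approachability and differential games, see Vieille (1992) and As Soulaimani et al. (2009). Keeping an error inside a sum of segments goes back to balancing games (Bárány, 1979). The hyperbolic cosine potential is due to Spencer (1977), and Peres et al. (2010) used it for two choices. Our contribution is a way of splitting the error among the outcomes so that one action controls all the parts at once, together with the particular splittings used in Theorems 1 and 5.

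**Organization.** Section 2 interprets the games. Section 3 gives the algorithm and the upper bounds, Section 4 the lower bounds, and Section 5 some open questions. The appendices contain one deferred proof and Theorem 5.

## 2 Motivation for the games

### 2.1 Imprecise actions

A mixed action often represents an actual division of a resource, such as traffic among routes. In Game-II, a planner commits to the division up to a tolerance and settles it once demand is known. This is the analog, for decisions, of an interval forecast. By Theorem 1, any positive tolerance keeps the *total* violation of an attainable long-run requirement bounded forever.

### 2.2 Two choices without hindsight

Game-III is the two-choice process of Azar et al. (1994), with an arbitrary goal in place of balanced loads. Its analysis only uses the conditional law of $a_t$ given $y_t$. A player who sees a noisy feature of $y_t$ before acting can reproduce this law without revising anything. The game therefore also describes ordinary prediction with adversarial labels and known class-conditional feature distributions (Corollary 2).

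## 3 Main results: algorithm and analysis

We append a time coordinate to the payoffs:
$$v(a,y):=(r(a,y),1),\qquad S_t:=\sum_{j\le t}(r_j,1),\qquad \|(z,\tau)\|:=\|z\|+|\tau|.$$
Thus $\|v(a,y)\|\le2$.

Call a compact convex set $P\subseteq\mathrm{conv}\{v(a,y)\}$ *enforceable* if nature has a strategy in Game-I under which $\mathbb E\,\mathrm{dist}(S_k/k,P)\to0$, uniformly over the player's strategies. For $p\in\Delta_K$, the set $P_p:=\{v(x,p):x\in\Delta_n\}$ is enforceable. Indeed, if the $y_t$ are drawn independently from $p$, then $v(a_t,y_t)-v(a_t,p)$ is a bounded martingale difference sequence.

**Definition 1.** A closed set $Q\subseteq\mathbb R^{d+1}$ containing $0$ is a *guide* if, for every $q\in Q$ and every enforceable $P$, there are arbitrarily small $h>0$ with $(q+hP)\cap Q\ne\emptyset$.

**Lemma 1.** *Every goal has a guide $Q$ such that, for every sequence of payoffs,*
$$\mathrm{Err}_T\le\mathrm{dist}(S_T,Q)/T.$$
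*For sets, $Q$ does not depend on $T$.*

The proof is in Appendix A. For a convex $C$ contained in the unit ball, one can simply take the cone generated by $C\times\{1\}$. From now on we fix $Q$ and keep $S_t$ close to it.

### 3.1 The ledger algorithm

A *ledger* consists of a set $\Omega$ of states in a Euclidean space, a continuous *balance* $L:\Omega\to\mathbb R^{d+1}$, and a *cost* $\psi:\Omega\to[0,\infty)$ with compact sublevel sets. Each of our ledgers has a separate part for each outcome.

We also fix a differentiable function $b\ge0$ with compact sublevel sets, defined on an open set $U\subseteq\mathbb R^{d+1}$. In this section, $U=\{w:\|w\|_2<\rho\}$, with $\rho$ so small that $\|w\|\le1$ on $U$, and $b(w)=\|w\|_2^2/(\rho^2-\|w\|_2^2)$.

A *decomposition* of a vector $S$ is an identity
$$S=q+L(\omega)+w,\qquad q\in Q,\ \omega\in\Omega,\ w\in U.$$
Its cost is $\psi(\omega)+b(w)$. If $S$ has a decomposition, it has a cheapest one by compactness. For a cheapest decomposition, define
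$$\lambda:=\nabla b(w),\qquad \ell(a,y):=\langle\lambda,v(a,y)\rangle .$$
We call the numbers $\ell(a,y)$ the *prices*.

> **Ledger algorithm.** At time $t$:
> - Find a cheapest decomposition of $S_{t-1}$ and its prices.
> - Announce $x\in\Delta_n$ such that
> $$\textstyle\sum_a x_a\,\ell(a,y)\le0\quad\text{for every }y.\tag{1}$$
> - After $y_t$ is revealed, settle the action by the rule of the relevant game, given below. Enter the payoff in the part of the ledger that belongs to $y_t$, leaving $q$ and $w$ unchanged.

With a convex guide, each round requires one convex program and one linear program. The next lemma shows that (1) is feasible, whether or not $Q$ is convex.

**Lemma 2.** *A cheapest decomposition has the following properties.*

*(a) For every enforceable $P$, $\min_{v\in P}\langle\lambda,v\rangle\le0$. Consequently some $x$ satisfies (1).*

*(b) If $\omega_h\in\Omega$ and $\|L(\omega_h)-L(\omega)\|=O(h)$ as $h\downarrow0$, then*
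$$\psi(\omega_h)-\psi(\omega)\ge\langle\lambda,L(\omega_h)-L(\omega)\rangle-o(h).$$

*Proof.* (a) Along a sequence $h\downarrow0$, take $v_h\in P$ with $q+hv_h\in Q$. For small $h$, the triple $(q+hv_h,\omega,w-hv_h)$ also decomposes $S$. So $b(w-hv_h)\ge b(w)$, which gives $\langle\lambda,v_h\rangle\le o(1)$. Taking $P=P_p$ shows that $\max_p\min_x\sum_{a,y}x_ap_y\ell(a,y)\le0$. The minimax theorem gives (1).

(b) Compare the cost with that of $(q,\ \omega_h,\ w-L(\omega_h)+L(\omega))$, and expand $b$ to first order. ∎

### 3.2 Analysis for imprecise actions

**Theorem 1.** *For every goal, a deterministic strategy in Game-II guarantees, against any strategy of nature,*
$$\mathrm{Err}_T\le\frac{100\,nK}{\epsilon T}.$$

*Proof.* Let $R=24/\epsilon$ and $f(\alpha)=\sqrt{R^2-\alpha^2}$. An *account* is a pair $(\alpha,u)\in[-R,R]^n\times[0,\infty)^n$ such that
$$G(\alpha,u):=\sum_a f(\alpha_a)-\sum_a u_a>0.$$
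The ledger holds one account for each outcome $y$. That account contributes $\sum_a(\alpha_a-u_a)v(a,y)$ to the balance and $1/G(\alpha,u)$ to the cost. The sublevel sets of the cost are compact.

Every account has $\|\alpha\|_1\le nR$ and $\|u\|_1\le nR$. So any $S$ that has a decomposition, whatever its cost, satisfies
$$\mathrm{dist}(S,Q)\le4nKR+1\le100\,nK/\epsilon .$$
By Lemma 1, it suffices to ensure that every $S_t$ has a decomposition. For $S_0=0$, set all variables to zero.

Take a cheapest decomposition of $S_{t-1}$, and let $(\alpha,u)$ be the account of any outcome $y$. We claim that $|\alpha_a|<R$ for all $a$. Otherwise, moving $\alpha_a$ inward by $h$ would lower the cost by an amount of order $\sqrt h$, contradicting Lemma 2(b).

Put $\kappa_a:=\alpha_a/f(\alpha_a)$. Varying $\alpha_a$ in both directions, Lemma 2(b) gives $\ell(a,y)=\kappa_a/G^2$. Increasing $u_a$, it gives $1/G^2\ge-\ell(a,y)$. Together with (1), we obtain
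$$\kappa_a\ge-1\ \text{ for all }a,\qquad \sum_a x_a\kappa_a\le0.\tag{2}$$
The same $x$ satisfies (2) for all $K$ accounts. When $y_t$ is revealed, apply Lemma 3 below to its account and play the resulting $x'$. The balance grows by exactly $v(x',y_t)$, so $S_t$ has a decomposition. ∎

**Lemma 3.** *Suppose that an account $(\alpha,u)$ with $\max_a|\alpha_a|<R$ and a vector $x\in\Delta_n$ satisfy (2). Then there are an $x'\in\Delta_n$ with $\|x'-x\|_1\le\epsilon$ and an account $(\alpha',u')$ such that $\alpha'-u'=\alpha-u+x'$.*

*Proof.* We move each point $(\alpha_a,f(\alpha_a))$ along the circle of radius $R$, and use $u$ to pay for the curvature.

By (2), the negative terms of $\sum_ax_a\kappa_a$ add up to at least $-1$, so the positive terms add up to at most $1$. Hence $\sum_a(x_a\kappa_a)^2\le2$. For $s\in[0,2]$, define
$$e_a:=\frac{s^2x_a^2(1+\kappa_a^2)}{2R},\qquad \eta:=\sum_ae_a\le\frac6R\le\frac14 .$$

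The point $(\alpha_a+sx_a,\ f(\alpha_a)-sx_a\kappa_a)$ lies on the tangent to the circle. Its squared Euclidean norm is $R^2+2Re_a$, so radial projection onto the circle moves it by at most $e_a$. Let $\hat\alpha_a$ be the first coordinate of the projection, and put $\alpha'_a:=\max(\alpha_a,\hat\alpha_a)\in[-R,R]$. Then
$$|\alpha_a'-\alpha_a-sx_a|\le e_a,\qquad f(\alpha_a')\ge f(\alpha_a)-sx_a\kappa_a-e_a.\tag{3}$$
This is immediate if $\alpha'_a=\hat\alpha_a$. If instead $\hat\alpha_a<\alpha_a$, then $sx_a\le\alpha_a+sx_a-\hat\alpha_a\le e_a$. Also $\alpha_a>0$, because $\hat\alpha_a$ lies between $0$ and $\alpha_a+sx_a$. So $\kappa_a>0$, and (3) holds again.

Let $u'$ be the multiple of $u$ with $u'\ge0$ and $\|u'\|_1=\max(\|u\|_1-\eta,0)$. Define
$$x':=(\alpha'-\alpha)+(u-u').$$
This vector is nonnegative, depends continuously on $s$, and satisfies $\|x'-sx\|_1\le2\eta$. Its coordinates sum to $0$ at $s=0$ and to at least $3/2$ at $s=2$. Fix an $s$ at which they sum to $1$. Then $|s-1|\le2\eta$, so $\|x'-x\|_1\le4\eta\le\epsilon$.

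It remains to check that $G(\alpha',u')>0$. If $\|u\|_1\ge\eta$, then (2) and (3) give
$$G(\alpha',u')\ge G(\alpha,u)-s\sum_ax_a\kappa_a-\eta+\eta>0.$$
Otherwise $u'=0$. By (2), some $a$ has $-R<\alpha_a\le0$. For this $a$ we have $\alpha_a\le\alpha_a'\le\alpha_a+x'_a\le1<R$, and so $G(\alpha',0)\ge f(\alpha_a')>0$. ∎

### 3.3 Analysis for two choices

**Theorem 2.** *For every goal, some strategy in Game-III guarantees, against any strategy of nature,*
$$\mathbb E\,\mathrm{Err}_T\le\frac{3nK\log_2(T+2)}{\theta T}.$$
*For a set, with probability at least $1-\delta$ the same bound holds for $\mathrm{Err}_T$ at all times simultaneously, with $(T+2)^3/\delta$ in place of $T+2$.*

*Proof.* Let $\beta=1+\theta$. The ledger states are the matrices $D\in\mathbb R^{n\times K}$, with
$$L(D)=\sum_{a,y}D_{ay}v(a,y),\qquad \psi(D)=\sum_{a,y}\big(\beta^{D_{ay}}+\beta^{-D_{ay}}\big).$$
By Lemma 2(b), $\ell(a,y)=(\beta^{D_{ay}}-\beta^{-D_{ay}})\ln\beta$. When offered a choice, the player keeps the action with the lower price, breaking ties in favor of the first. It then adds $1$ to $D_{a_ty_t}$.

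Write $\ell^+$ and $\ell^-$ for the positive and negative parts of $\ell(a,y)$. Treating the two signs of $D_{ay}$ separately, we see that adding $1$ to $D_{ay}$ changes the cost by
$$(\beta-1)\big(\beta^{D_{ay}}-\beta^{-D_{ay}-1}\big)\le\frac{\beta-1}{\beta\ln\beta}\big(\beta\ell^+-\ell^-\big)+\frac{(\beta-1)^2}{\beta}.$$
By (1) and Lemma 4 below, conditionally on the past and on $y_t$,
$$\beta\,\mathbb E\,\ell(a_t,y_t)^+\le\mathbb E\,\ell(a_t,y_t)^-.\tag{4}$$

Let $\Phi_t$ be the least cost of a decomposition of $S_t$. We have shown that $\Phi_t$ grows by at most $1$ per round in expectation. Since $\Phi_0\le2nK$, it follows that $\mathbb E[\Phi_T/(nK)]\le T+2$. In a cheapest decomposition of $S_T$, convexity gives $\Phi_T\ge nK\beta^{\|D\|_1/(nK)}$, where $\|D\|_1=\sum_{a,y}|D_{ay}|$. As $\log_2\beta\ge\theta$,
$$\mathrm{dist}(S_T,Q)\le2\|D\|_1+1\le\frac{2nK}{\theta}\log_2\frac{\Phi_T}{nK}+1 .$$
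Lemma 1 and Jensen's inequality prove the first claim. For the second, apply Markov's inequality to $\Phi_T$ at level $\delta/(T+2)^2$ and sum over $T$. ∎

**Lemma 4.** *Let $X,X'$ be bounded and i.i.d. with $\mathbb EX\le0$. Using an independent coin, let $Y=\min(X,X')$ with probability $\theta$, and $Y=X$ otherwise. Then $(1+\theta)\mathbb EY^+\le\mathbb EY^-$.*

*Proof.* Put $\pi=\Pr(X>0)$. For every $c\ge0$,
$$\Pr(Y>c)\le(1-\theta+\theta\pi)\Pr(X>c),\qquad \Pr(Y<-c)\ge(1+\theta\pi)\Pr(X<-c).$$
Integrate over $c$, and use $\mathbb EX^+\le\mathbb EX^-$ and $(1+\theta)(1-\theta+\theta\pi)\le1+\theta\pi$. ∎

The protocol entered the proof of Theorem 2 only through (4). We now obtain (4) in two other ways.

**Corollary 1 (two nearby choices, without randomization).** *Suppose the player announces two mixed actions at $\ell_1$-distance at most $\epsilon\le1$, keeps one of them, $x'$, after seeing $y_t$, and receives $r(x',y_t)$. For every goal, a deterministic strategy guarantees $\mathrm{Err}_T\le12\,nK^2\log_2(T+2)/(\epsilon T)$.*

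*Proof.* Use the ledger of Theorem 2 with $\theta=\epsilon/(4K)$, and let $x$ satisfy (1). By the plank theorem of Ball (1991), given $K$ linear functionals $\phi_y$ on a finite-dimensional normed space, some $\xi$ in the unit ball has $|\phi_y(\xi)|\ge\|\phi_y\|/K$ for all $y$. So there is a $\xi\in[-1,1]^n$ with
$$\Big|\sum_ax_a\xi_a\ell(a,y)\Big|\ge\frac1K\sum_ax_a|\ell(a,y)|\quad\text{for all }y.$$
Announce the normalizations of the two vectors $\mu_a=x_a(1\pm\epsilon\xi_a/4)$. Each is within $\epsilon/2$ of $x$.

Write $\ell_a=\ell(a,y_t)$. For one of the two signs, (1) gives
$$\sum_a\mu_a\ell_a\le-\theta\sum_ax_a|\ell_a|\le-2\theta\sum_ax_a\ell_a^+\le-\theta\sum_a\mu_a\ell_a^+ .$$
The corresponding distribution $x'$ therefore satisfies (4). Since $\psi$ is convex, adding $x'$ to column $y_t$ of $D$ costs no more than adding an action drawn from $x'$ costs in expectation. Thus $\Phi_t\le\Phi_{t-1}+1$ always, and we conclude as before. ∎

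Next, fix known distributions $\Gamma_1,\dots,\Gamma_K$ on a finite alphabet. In the *signal game*, nature picks $y_t$ and the player sees a signal $\sigma_t\sim\Gamma_{y_t}$. The player commits to a single action $a_t$, and only then learns $y_t$.

**Corollary 2 (weak signals).** *If the $\Gamma_y$ are linearly independent, the bounds of Theorem 2 hold in the signal game for every goal, with a $\theta>0$ that depends only on the $\Gamma_y$. If they are linearly dependent, then for some payoffs and some approachable set, nature can force $\mathbb E\,\mathrm{Err}_T=\Omega(1/\sqrt T)$.*

*Proof.* Under independence, there are functions $\varphi_y$ with $\mathbb E_{\sigma\sim\Gamma_{y'}}\varphi_y(\sigma)=\mathbf 1\{y=y'\}$. Define $\theta$ by $1/\theta=\max_\sigma\sum_y|\varphi_y(\sigma)|\ge1$. Let $x$ satisfy (1), and let $x^y$ be the law of the cheaper of two draws from $x$ under the prices $\ell(\cdot,y)$. Then $0\le x^y\le2x$ coordinatewise, so
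$$x+\theta\sum_y\varphi_y(\sigma_t)(x^y-x)$$
is a probability vector. Draw $a_t$ from it. Given $y_t$, the law of $a_t$ is $(1-\theta)x+\theta x^{y_t}$, exactly as in Game-III.

Under dependence, the positive and negative parts of a linear relation give $p,p'\in\Delta_K$ with disjoint supports and the same signal law. Label the outcomes in the support of $p$ by $+1$ and all others by $-1$. Use the payoffs and target of Theorem 4(a), applied to the labels. If nature draws outcomes independently from $(p+p')/2$, the labels are fair signs independent of the signals. Then (5) below holds with $\epsilon=0$ and $N=T$. ∎

For example, consider the classical calibration game of Gupta and Ramdas (2022) with $m$ grid points. Suppose the forecaster sees a bit that equals $y_t$ with probability $(1+\theta)/2$, the errors being independent. The construction above has exactly this $\theta$. So ordinary point forecasts achieve the rate $6m\log_2(T+2)/(\theta T)$, whereas Gupta and Ramdas prove a lower bound of $\Omega(1/\sqrt T)$ without the bit.

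### 3.4 Approachability without randomization is always fast

A *menu game* is specified by a family $\mathcal M$ of nonempty subsets of $[n]$. The player shows a menu $A_t\in\mathcal M$, nature reveals $y_t$, and the player picks $a_t\in A_t$. In this subsection only, approachability, $V(g)$ and enforceability refer to the menu game itself. The proofs of Lemma 1, of Lemma 2(b), and of the first assertion of Lemma 2(a) apply unchanged.

**Theorem 3.** *For every goal in a menu game, a deterministic strategy guarantees $\mathrm{Err}_T\le5nK/T$.*

*Proof.* Use the states $D\in(-2,2)^{n\times K}$, the balance of Theorem 2, and the cost $\sum_{a,y}D_{ay}^2/(4-D_{ay}^2)$. By Lemma 2(b), $\ell(a,y)$ has the sign of $D_{ay}$.

We claim that some menu contains, for every $y$, an action $a$ with $\ell(a,y)\le0$. Otherwise each menu $A$ has an outcome $\nu(A)$ at which all its prices are positive. By always replying $\nu(A_t)$, nature enforces $\mathrm{conv}\{v(a,\nu(A)):a\in A\in\mathcal M\}$. The functional $\lambda$ is positive on this set, contradicting Lemma 2(a).

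The player shows such a menu and picks such an action. Then $D_{a_ty_t}\le0$, so adding $1$ keeps this entry in $(-2,2)$. Every $S_t$ therefore has a decomposition, and $\mathrm{dist}(S_t,Q)\le4nK+1$. ∎

Interval forecasting on $m$ grid points, with the endpoint chosen by the forecaster, is a menu game with $n=m$ and $K=2$. So the order $m/T$ obtained by Gupta and Ramdas follows from the mere fact that the error can be driven to zero.

## 4 Lower bounds

In the *$k$-choice game*, the player offers $k$ pure actions drawn from any joint law. Nature picks $y_t$ without seeing the draw, and the player then keeps one of the $k$ actions. For $k\ge2$, this player is at least as strong as the player of Game-III.

**Theorem 4.** *In each case below, there are a finite game and a convex approachable set for which nature can force the stated error against every strategy.*

*(a) In Game-II, $\mathbb E\,\mathrm{Err}_T\ge1/(23\epsilon T)$ whenever $\epsilon\le1/4$ and $T\ge\epsilon^{-2}$. The game is fixed.*

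*(b) In the $k$-choice game, $\mathbb E\,\mathrm{Err}_T\ge(1-o(1))\log_2T/(8kT)$ as $T\to\infty$. The game depends only on $k$.*

*(c) In both Game-II and the 2-choice game, $\mathbb E\,\mathrm{Err}_T=\Omega(K/T)=\Omega(1/\sqrt T)$. The game has $d=2$ and $n,K=\Theta(\sqrt T)$.*

*Proof.* We use Blackwell's criterion: a closed convex set is approachable if, for each halfspace containing it, some mixed action keeps the expected payoff in that halfspace for all outcomes.

(a) Let $a\in\{\pm1\}$, $y\in\{-1,0,1\}$ and $r(a,y)=\frac12(y-ay,\,-y-ay)$, with the sup norm. The target is the nonpositive orthant. This is regret minimization with two experts, so the target is approachable.

Nature plays $N\le T$ independent fair signs, followed by zeros. If $m_t$ denotes the mean of $x_t'$, then $2T\,\mathrm{Err}_T\ge|\sum_ty_t|-\sum_tm_ty_t$. A revision changes the mean by at most $\epsilon$, so $\mathbb E\,m_ty_t\le\epsilon$. Khintchine's inequality gives
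$$2T\,\mathbb E\,\mathrm{Err}_T\ge\sqrt{N/2}-\epsilon N.\tag{5}$$
Take $N=\lfloor1/(8\epsilon^2)\rfloor\ge1/(16\epsilon^2)$. The right side is then at least $\sqrt{N/8}\ge2/(23\epsilon)$.

(b) Let $n=2k$. The outcomes are the $k$-element subsets $Y$ of $[n]$, together with a null outcome of payoff $0$. Put $r(a,Y)=1$ if $a\in Y$, and $r(a,Y)=-1$ otherwise. Uniform play approaches $C=\{0\}$.

Let $H=\lfloor\log_2T/(4k)\rfloor$. Nature draws $Y$ uniformly until the total payoff has absolute value at least $H/2$. She then stops, and plays the null outcome from that time on.

In each round before she stops, $Y$ contains all the offered actions with conditional probability at least $1/\binom{2k}{k}\ge4^{-k}$. This cannot happen $H$ times in a row without making her stop. So if she has not stopped before a block of $H$ rounds, she stops during it with conditional probability at least $4^{-kH}\ge T^{-1/2}$. Hence she has stopped by time $T$ with probability at least $1-\exp(-\lfloor T/H\rfloor/\sqrt T)=1-o(1)$. In that case $T\,\mathrm{Err}_T\ge H/2$.

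(c) Let $N=\lceil4\sqrt T\rceil+4$. The outcomes are the integers $-N\le y\le N$, and the actions are the integers $-N<a\le N$. Use the sup norm, and put
$$r(a,y)=\begin{cases}(-a/N,\ 1)&\text{if }y\ge a,\\ ((a-1)/N,\ -1)&\text{if }y<a.\end{cases}$$
For real $u\in[-N,N]$ let $\lambda_u=(1,u/N)$, and let $C=\{z:\langle\lambda_u,z\rangle\le0\text{ for all }u\}$. An action with $u\in[a-1,a]$ has $\langle\lambda_u,r(a,y)\rangle\le0$ for all $y$, so $C$ is approachable. On the other hand,
$$\langle\lambda_y,r(a,y)\rangle=\mathrm{dist}(y,[a-1,a])/N\ge0.$$

Nature plays a random walk from $0$ with steps uniform on $\{-4,\dots,4\}$, frozen once $|y_t|>N-4$. The walk is a martingale and $\lambda_u$ is affine in $u$. Therefore
$$\mathbb E\langle\lambda_{y_T},T\bar r_T\rangle=\sum_{t\le T}\mathbb E\langle\lambda_{y_t},r_t\rangle .$$

Each unfrozen round contributes at least $1/(4N)$ in conditional expectation. With two choices, this is because $y_t$ misses both offered intervals with probability at least $5/9$. In Game-II, the expected $x_t$-mass of the intervals containing $y_t$ is at most $2/9$, and a revision adds at most $1/2$.

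The steps have variance less than $7$. By Kolmogorov's inequality, the walk is unfrozen at time $T$ with probability at least $1/2$. So the sum is at least $T/(8N)$. Since $\|\lambda_u\|_1\le2$, we get $\mathbb E\,\mathrm{Err}_T\ge1/(16N)$. ∎

Part (b) separates general approachability from external regret over finitely many experts, where two choices give bounded cumulative error (Bhaskara et al., 2023). With an equality target, the player cannot save up against a run of bad luck, and nature can wait for one.

## 5 Summary

Whatever a player can guarantee in the limit of a finite game, for a closed target set or a Lipschitz objective, it can guarantee with bounded cumulative error by making its actions slightly imprecise. Two sampled actions, or a weak signal, give logarithmic cumulative error. In the worst case, further pure choices do not improve that order.

We leave three questions open. (a) Is the logarithm in Corollary 1 necessary? Theorem 4(b) applies only to pure choices. (b) What is the optimal polynomial dependence on $n$, $K$ and $d$? (c) Which infinite outcome sets admit fast rates? By Theorem 4(c), bounded payoffs in a fixed dimension are not enough for a uniform bound.

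## A Deferred proof of Lemma 1

Write $\mathrm{val}$ for $\inf_{\text{player}}\sup_{\text{nature}}\mathbb E$. The guide will be a sublevel set of a limiting value function.

**Sets.** By compactness, the intersection of $C$ with the unit ball is also approachable, so we may assume that $C$ lies in that ball. Let $F=\{\tau(z,1):\tau\ge0,\ z\in C\}$, a closed set. For $z\in C$ and $\tau\ge0$ we have $t\|\bar r_t-z\|\le\|t\bar r_t-\tau z\|+|t-\tau|$, with equality at $\tau=t$. Hence
$$\mathrm{dist}(S_t,F)=t\,\mathrm{dist}(\bar r_t,C).$$
It therefore suffices to find a guide inside $F$. Define
$$W_N(q):=\mathrm{val}\Big[\frac1N\sum_{t\ge0}e^{-t/N}\,\mathrm{dist}(q+S_t/N,\,F)\Big].$$
These functions are nonnegative and 2-Lipschitz, and $W_N(0)\to0$ by approachability. A subsequence thus converges locally uniformly to a continuous $W\ge0$ with $W(0)=0$. Let $Q=\{W=0\}$. Since $\mathrm{dist}(q+S_t/N,F)\ge\mathrm{dist}(q,F)-2t/N$, the function $W$ is positive outside $F$. So $Q\subseteq F$.

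Fix an enforceable $P$ and $h>0$, and let $k=\lfloor hN\rfloor$. Against any strategy of the player, nature can enforce $P$ for $k$ rounds and then reply almost optimally to the player's continuation. Thus
$$W_N(q)\ge e^{-k/N}\inf_{\text{player}}\mathbb E\,W_N(q+S_k/N),$$
where the expectation is under the enforcing strategy. The vectors $S_k/N$ are bounded, and their expected distance to $hP$ tends to zero uniformly. In the limit, $W(q)\ge e^{-h}\min_{q+hP}W$. Hence $Q$ is a guide.

**Objectives.** For $q=(z,\tau)$, let $j=\lfloor(1-\tau)^+N\rfloor$ and
$$W_N(q):=\mathrm{val}\Big[g\Big(z+\frac1N\sum_{t\le j}r_t\Big)\Big]-(\tau-1)^+ .$$
One additional round changes the value by at most $1/N$, so $|W_N(q)-W_N(q')|\le\|q-q'\|+1/N$. By a diagonal argument, there is a subsequence along which $W_N(0)\to V(g)$ and $W_N$ converges locally uniformly to a 1-Lipschitz function $W$.

Let $P$ be enforceable. If $\tau<1$ and $h\le1-\tau$, the two-stage strategy used above gives $W(q)\ge\min_{q+hP}W$. If $\tau\ge1$, then $W(z,\tau)=g(z)-(\tau-1)$, and the same inequality holds because $g$ is 1-Lipschitz and $\|r\|\le1$. So $\{W\le V(g)\}$ is a guide, and so is its dilation $Q=T\cdot\{W\le V(g)\}$. Finally,
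$$g(\bar r_T)=W(S_T/T)\le V(g)+\mathrm{dist}(S_T,Q)/T.\qquad∎$$

## B Generalization to arbitrarily many actions

If the two actions may be drawn from different laws, the dependence on $n$ can be removed. The ledger will store only a few actions at a time. These are chosen by maximizing a determinant, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

**Theorem 5.** *For every goal and every known horizon $T\ge2$, some strategy in the 2-choice game guarantees $\mathbb E\,\mathrm{Err}_T=O(K^2d^2\log T/T)$. The implied constant is absolute.*

*Proof.* Let $m=d+1$ and $R=64mK$. Take $U=\mathbb R^{d+1}$, and let $b$ be a smooth 1-Lipschitz function with $\|w\|\le b(w)\le\|w\|+1$. Such a function is obtained by convolving the norm with a symmetric mollifier. All prices then satisfy $|\ell(a,y)|\le2$.

*The ledger.* There is one account for each outcome $y$ and each scale $s\in\{2,1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$. Let $J=O(\log T)$ be the number of scales.

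A *basket* for $(y,s)$ consists of actions $a_i$ whose vectors $v_i=v(a_i,y)$ form a basis of $\mathrm{span}\{v(a,y):a\in[n]\}$, together with amounts $\tau_i\in[s/16,1]$. Let $\mathrm{vol}$ be the volume of the parallelotope spanned by the $\tau_iv_i$, normalized so that its maximum over baskets is $1$. Put
$$I=\sum_i\tau_iv_i,\qquad c=-\ln\mathrm{vol}+3\sum_i\tau_i\ge0.$$
An account holds a finite mixture of baskets. It contributes $-R\,\mathbb EI$ to the balance and $Rs\,\mathbb Ec$ to the cost. Formally, its state is the pair $(\mathbb EI,\mathbb Ec)$, which ranges over a compact convex set. Apply Lemma 2(b) to a small transfer of probability between two baskets. It shows that in a cheapest decomposition, every basket in use minimizes
$$sc+\langle\lambda,I\rangle.\tag{6}$$

*The strategy.* Draw the first action from an $x$ satisfying (1). Guess an outcome $\hat y$ uniformly at random, and let the second action minimize $\ell(\cdot,\hat y)$. Keep the second action if $\hat y=y_t$, and the first otherwise.

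Fix $y=y_t$. Write $\ell(a)$ for $\ell(a,y)$, and let $\delta=-\min_a\ell(a)$, which is nonnegative by (1). Under $x$ we have $\mathbb E\ell^+\le\mathbb E\ell^-\le\delta$. So the action $a$ that is kept satisfies
$$\mathbb E\,\ell(a)\le-\delta/K,\qquad \mathbb E\,\ell(a)^+\le\delta.\tag{7}$$

*Entering the payoff.* Let $s$ be the smallest scale with $s\ge\max(\delta,\ell(a))$. Then $s\le2\delta+2\ell(a)^++1/T$. For every action $a'$,
$$\tau(a'):=\frac{s}{3s+\ell(a')}\in[s/8,\,1/2],$$
and $\tau(a)\ge1/4$.

Consider a basket in use in the account $(y,s)$. Minimizing (6) over its amounts gives $\tau_i=\tau(a_i)$. Expand $v(a,y)=\sum_i\gamma_i\tau_iv_i$. If $\gamma_i\ne0$, replacing $(a_i,\tau_i)$ by $(a,\tau(a))$ multiplies $\mathrm{vol}$ by $\tau(a)|\gamma_i|$ and leaves the rest of (6) unchanged. Minimality therefore implies $|\gamma_i|\le4$.

Now replace each $\tau_i$ by $\tau_i(1-\gamma_i/R)$, which still lies in $[s/16,1]$. Doing this in every basket of the account increases the balance by exactly $v(a,y)$. We have $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, and $s(1-3\tau_i)=\tau_i\ell(a_i)$. So for each basket, $Rsc$ increases by at most
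$$\sum_i s(1-3\tau_i)\gamma_i+\frac sR\sum_i\gamma_i^2\ \le\ \ell(a)+\frac{16ms}{R}\ =\ \ell(a)+\frac{s}{4K}.$$
By (7), the expectation of the right side is at most $-\delta/K+(4\delta+1/T)/(4K)\le1/T$. Thus the least cost $\Phi_t$ of a decomposition of $S_t$ satisfies $\mathbb E\,\Phi_T\le\Phi_0+1$.

*Conclusion.* Every balance has norm at most $B:=2RmKJ$. To decompose $S_0=0$, take $q=0$, baskets of maximal volume, and $w$ equal to minus the balance. The scales sum to at most $4$, so $\Phi_0\le B+1+12RmK$. Finally, $\mathrm{dist}(S_T,Q)\le B+\|w\|\le B+\Phi_T$. Therefore
$$\mathbb E\,\mathrm{dist}(S_T,Q)\le2B+12RmK+2=O(K^2d^2\log T),$$
and Lemma 1 completes the proof. ∎
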